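# Singular stochastic control with measurable drift: Yudovich's threshold for well-posedness, and dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the regularising effect of Brownian noise survives singular control. Consider $dX=b(s,X)\,ds+dW+d\xi$ in $\mathbb R^d$, where $\xi$ is any adapted process of bounded variation and the $L^p$ norms of $b$ grow at most like a non-decreasing function $\Theta(p)$. For $d\ge2$ we prove that three statements are equivalent: uniqueness holds for all such drifts and controls; existence in the Brownian filtration holds for all such drifts and controls; and $\int^\infty dp/(p\,\Theta(p))=\infty$. The last is Yudovich's condition from the theory of the planar Euler equations. Thus Veretennikov's theorem on bounded measurable drifts withstands every singular control, while the Krylov–Röckner theorem can be destroyed with arbitrarily little fuel.

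Well-posedness extends to bounded, uniformly elliptic diffusion coefficients with gradient in $L^{2d}$, and for $d\ge2$ this exponent is optimal. For these dynamics we derive the dynamic programming principle for classical and singular control with discretionary stopping, with bounded uniformly continuous gains, constant non-negative unit costs and no exit time. The classical control acts through a Lipschitz part of the drift.

*2020 Mathematics Subject Classification.* 60H10, 60H50, 93E20, 49L20.

## 1. Introduction

This paper concerns the state equation of singular stochastic control,
$$X_s=x+\int_t^s\mu(r,X_r,\alpha_r)\,dr+\int_t^s\sigma(r,X_r)\,dW_r+\xi_s ,$$
where $\alpha$ is a classical control and $\xi$ is an adapted process of bounded variation. De Angelis and Milazzo [7] prove a dynamic programming principle (DPP) for such problems with discretionary stopping. They replace the customary conditions on the coefficients by the hypothesis that the equation has a unique solution, adapted to the Brownian filtration, *for every control* [7, Assumption 3.4]. The sufficient conditions they offer are of Lipschitz type. We ask how far this hypothesis actually reaches.

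Without control, non-degenerate noise makes Lipschitz continuity unnecessary. Zvonkin [23] and Veretennikov [19] proved strong well-posedness for bounded measurable drifts, and Krylov and Röckner [15] for unbounded ones, including all time-independent drifts in $L^p$ with $p>d\ge 2$. Veretennikov allowed $\nabla\sigma\in L^{2d}_{\rm loc}$, and Zhang [22] lowered the exponent to any $p>d$. For additive noise, a control with square-integrable derivative does no harm: the law of $W+\xi$ is absolutely continuous with respect to Wiener measure, so the path-by-path theorems of [1, 6] apply. A general singular control is out of reach of this argument. It can jump, act on a null set of times, and hold the state near the worst points of the coefficients.

Our main result (Theorems 4.1 and 4.2) is that, on the scale of conditions $\|b\|_{L^p}\le C\Theta(p)$ for the drift, the controlled equation is well posed exactly when
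$$\int_1^\infty\frac{dp}{p\,\Theta(p)}=\infty .\tag{Y}$$
Bounded measurable drifts are covered, and so are singularities of size $\log\log(1/|x|)$. If (Y) fails and $d\ge2$, there is a time-independent drift in the class for which one control produces two solutions and another produces no solution adapted to the noise. Both controls use as little fuel as we like. For $d\ge2$ the Sobolev threshold for $\sigma$ moves back from $d$ to $2d$ (Theorem 4.3). For bounded, compactly supported drifts, the state is Hölder continuous in probability in its initial value, with an exponent that in the worst case decays exponentially in the fuel (Theorem 4.4). The DPP is Theorem 4.5.

Condition (Y) was introduced by Yudovich [21] for the vorticity of a planar ideal fluid. It appears here for the following reason. Zvonkin's change of variables $\Psi$ removes the drift but turns $d\xi$ into $\nabla\Psi(X)\,d\xi$. Occupation estimates say nothing about the measure $d\xi$, so what matters is the pointwise modulus of continuity of $\nabla\Psi$. Now $\nabla\Psi$ gains one derivative on $b$, as velocity does on vorticity, and fuel takes the role of time. For the converse we must show that a controller can really collect the logarithm lost in this gain, although the noise keeps carrying the state away from the points where the loss occurs. This is Lemma 6.1.

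The closest earlier work we know is by Gassiat and Mądry [10]. They show that fractional Brownian motion retains a regularising effect after a continuous adapted perturbation of finite variation, and apply this to reflected and perturbed equations. For Brownian noise they need a Hölder continuous drift. Yang and Zhang [20] treat measurable drifts when the finite variation term is a reflection in a smooth domain. Classical control with measurable drift is studied in [8, 17]. Du and Wei [8, Remark 1.2] note that an open-loop control *inside* a measurable drift can destroy existence or uniqueness, and for this reason we split the drift as in [17]. The recent counterexamples without control of Hess-Childs and Rowan [11] and Luo and Zhao [16] use drifts of negative regularity or of critical integrability. Ours belong to every $L^p$ with $p<\infty$.

Several tools are borrowed. Besides Zvonkin's transformation and Krylov's estimates, we use a logarithmic distance together with maximal functions, as in [3, 5]. The random signs in the non-existence proof follow Tsirelson's idea [18]. Theorem 4.4 is an analogue of the loss of regularity found by Bahouri and Chemin [2]. Once stability is known, our proof of the DPP follows standard lines [4, 7, 9].

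Sections 2 and 3 fix the notation and the problem, and Section 4 states the results. Well-posedness is proved in Section 5, sharpness in Section 6 and the DPP in Section 7. A parabolic estimate is deferred to the appendix.

## 2. Notation and terminology

**(a)** The horizon is $T>0$ and $e_1,\dots,e_d$ is the standard basis. We write $|\cdot|$ for Euclidean and operator norms, $a:a'=\operatorname{tr}(aa')$ for symmetric matrices, and $\|\cdot\|_p$ for the norm of $L^p([0,T]\times\mathbb R^d)$. Constants $C$ may change from line to line.

**(b)** A *basis* is a filtered probability space satisfying the usual conditions and carrying a $d'$-dimensional $(\mathcal F_s)$-Brownian motion $W$. It is *Brownian* if $(\mathcal F_s)$ is the augmented filtration of $W$.

**(c)** $V_I(\xi)$ is the sum of the variations of the coordinates of $\xi$ on an interval $I$, and $V_s=V_{[0,s]}$. The Jordan decomposition is $\xi=\xi^+-\xi^-$.

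**(d)** A family of random variables is *tight* if it is bounded in probability. In statements about sequences, the basis may depend on the index.

**(e)** Throughout, $\Theta:[1,\infty)\to[1,\infty)$ is non-decreasing. The class $\mathcal Y_\Theta$ consists of the Borel maps $b:[0,T]\times\mathbb R^d\to\mathbb R^d$ with $\sup_{p\ge1}\|b\|_p/\Theta(p)<\infty$.

**(f)** $\mathcal M$ is the Hardy–Littlewood maximal operator in $x$. It is bounded on $L^p$ for $p>1$. For continuous, weakly differentiable $\varphi$ and all $x,y$,
$$|\varphi(x)-\varphi(y)|\le C|x-y|\big(\mathcal M|\nabla\varphi|(x)+\mathcal M|\nabla\varphi|(y)\big).\tag{2.1}$$
This standard inequality (see [5]) holds at Lebesgue points, hence everywhere for continuous $\varphi$.

## 3. Problem formulation

Fix a basis and $t\in[0,T]$. A *classical control* is a progressively measurable process $\alpha$ with values in a compact set $\mathcal K\subset\mathbb R^l$. A *singular control* is an adapted, left-continuous process $\xi$ in $\mathbb R^d$ with $\xi=0$ on $[0,t]$ and $V_T(\xi)<\infty$ a.s. No integrability is required. The state equation is
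$$X_s=x+\int_t^s\big[b(r,X_r)+\beta(r,X_r,\alpha_r)\big]dr+\int_t^s\sigma(r,X_r)\,dW_r+\xi_s,\qquad s\in[t,T],\tag{3.1}$$
with Borel coefficients. A *solution* is an adapted process with $\int_t^T|b(r,X_r)|dr<\infty$ that satisfies (3.1) a.s. We set $X=x$ on $[0,t]$.

**Assumption 3.1 (Coefficients).** There are $\kappa\ge1$ and $0\le G\in L^{2d}(\mathbb R^d)$ such that:

(i) $a=\sigma\sigma^\top$ satisfies $\kappa^{-1}I\le a\le\kappa I$;

(ii) each $\sigma(s,\cdot)$ is continuous and weakly differentiable, with $|\nabla\sigma(s,\cdot)|\le\kappa+G$;

(iii) $\beta$ is bounded, Lipschitz in $x$ and continuous in $\alpha$, in each case uniformly in the other variables.

By Morrey's inequality, $\sigma$ and $a$ are $\frac12$-Hölder in $x$, uniformly in time.

**Assumption 3.2 (Drift).** $b\in L^\infty+\mathcal Y_\Theta$ for some $\Theta$ satisfying (Y).

For the control problem, let $f$ and $g$ be bounded and uniformly continuous, and let $c_\pm\in[0,\infty)^d$. Write $\mathcal C_s(\xi)=\langle c_+,\xi_s^+\rangle+\langle c_-,\xi_s^-\rangle$. For a stopping time $\tau\in[t,T]$ set
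$$J_{t,x}(\tau,\alpha,\xi)=\mathbb E\Big[\int_t^\tau f(s,X_s,\alpha_s)\,ds-\mathcal C_\tau(\xi)+g(\tau,X_\tau)\Big].$$
Given remaining fuel $z\in[0,\infty]$, let $\mathrm{Adm}_{t,z}$ be the set of triples with $V_T(\xi)\le z$, and let $v(t,x,z)=\sup_{\mathrm{Adm}_{t,z}}J_{t,x}$.

## 4. Main results

**Theorem 4.1 (Well-posedness).** *Let Assumptions 3.1 and 3.2 hold.*

*(a) On every basis, for every $(t,x)$ and all controls $(\alpha,\xi)$, equation (3.1) has a solution, unique up to indistinguishability.*

*(b) Let $X^n$ and $\tilde X^n$ be the solutions for $(t_n,x_n,\alpha^n,\xi^n)$ and $(\tilde t_n,\tilde x_n,\tilde\alpha^n,\tilde\xi^n)$. Suppose that $(x_n)$ is bounded, that $V_T(\xi^n)+V_T(\tilde\xi^n)$ is tight, and that*
$$|t_n-\tilde t_n|+|x_n-\tilde x_n|+\int_0^T\big(|\alpha^n_s-\tilde\alpha^n_s|+|\xi^n_s-\tilde\xi^n_s|\big)ds\to0\quad\text{in probability}.$$
*Then $\sup_s|(X^n_s-\xi^n_s)-(\tilde X^n_s-\tilde\xi^n_s)|\to0$ in probability.*

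Since (a) holds on every basis, the solution is adapted to the Brownian filtration whenever the controls are.

**Theorem 4.2 (Necessity of Yudovich's condition).** *Let $\sigma=I$ and $\beta=0$, and suppose that (Y) fails. There is a compactly supported $b\in\mathcal Y_\Theta$, independent of time if $d\ge2$, such that the following holds on a Brownian basis, for $(t,x)=(0,0)$ and every $z>0$.*

*(a) For some singular control with $V_T(\xi)\le z$, equation (3.1) has two solutions that are a.s. different.*

*(b) If $d\ge2$, then for some singular control with $V_T(\xi)\le z$, equation (3.1) has no solution.*

These two theorems give the equivalence stated in the abstract. For $d=1$ they show that (Y) is equivalent to uniqueness when time-dependent drifts are allowed. For example, $\Theta(p)=\log(e+p)$ satisfies (Y), and no higher power of it does.

**Theorem 4.3 (Optimality of the exponent $2d$).** *Let $d\ge2$ and $b=\beta=0$. There is a continuous, uniformly elliptic, time-independent $\sigma$, with $\sigma-I$ compactly supported and in $W^{1,p}$ for every $p<2d$, for which the conclusion of Theorem 4.2(a) holds.*

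To measure stability, fix a Brownian basis and $t=0$. Let $\gamma(z)$ be the supremum of those $\gamma\ge0$ for which the variables $|x-\tilde x|^{-\gamma}\sup_s|X^x_s-X^{\tilde x}_s|$ form a tight family. Here $x\ne\tilde x$ range over the unit ball, and the controls, which are common to both solutions, range over all those with $V_T(\xi)\le z$.

**Theorem 4.4 (Fuel and loss of regularity).** *Let Assumption 3.1 hold and let $b$ be bounded with compact support. There is a constant $C$ such that $\gamma(z)\ge e^{-Cz}$ for all $z\in[0,\infty)$. For $\sigma=I$ and $\beta=0$ there is such a drift, independent of time if $d\ge2$, with $\gamma(z)\le2^{1-z}$ for all $z$.*

**Theorem 4.5 (Dynamic programming).** *Under Assumptions 3.1 and 3.2, the value function of Section 3 is the same on all bases, Brownian or not, and it is continuous on $[0,T)\times\mathbb R^d\times[0,\infty)$. On a Brownian basis, for every $z\in[0,\infty]$ and every stopping time $\rho\in[t,T]$,*
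$$v(t,x,z)=\sup_{\mathrm{Adm}_{t,z}}\mathbb E[\mathcal R_\rho],$$
*where*
$$\mathcal R_\rho=\int_t^{\rho\wedge\tau}f(s,X_s,\alpha_s)\,ds-\mathcal C_{\rho\wedge\tau}(\xi)+g(\tau,X_\tau)\mathbf 1_{\{\tau<\rho\}}+v\big(\rho,X_\rho,z-V_\rho(\xi)\big)\mathbf 1_{\{\tau\ge\rho\}}.$$

## 5. Well-posedness of the controlled dynamics

In this section Assumptions 3.1 and 3.2 are in force. We replace $X$ and $\xi$ by their right-continuous versions, which changes neither integral in (3.1).

### 5.1. Occupation estimates

Call a process $Y=Y_t+\int_t^\cdot\Sigma\,dW+A$ *elliptic* if $(2\kappa)^{-1}I\le\Sigma\Sigma^\top\le2\kappa I$ and $A$ is adapted, càdlàg and of finite variation, with $A_t=0$. If $\rho\le T$ is a stopping time with $\mathbb EV_{[t,\rho)}(A)\le K$, then for Borel $F,F_0\ge0$,
$$\mathbb E\int_t^\rho F(s,Y_s)\,ds\le C(1+K)^{\frac d{d+1}}\|F\|_{d+1},\qquad\mathbb E\int_t^\rho F_0(Y_s)\,ds\le C(1+K)\|F_0\|_{L^d(\mathbb R^d)},\tag{5.1}$$
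where $C=C(d,\kappa,T)$.

For continuous $A$ these are Krylov's inequalities; see [12, Lemma 5.1] and [14, Lemmas 4.1 and 4.2]. When $d=1$, the second follows from Tanaka's formula. For general $A$, apply them to $A^k_s=k\int_{s-1/k}^sA_r\,dr$, with $A=0$ before $t$. We have $V_{[t,\rho]}(A^k)\le V_{[t,\rho)}(A)$ and $A^k_s\to A_s$ for a.e. $s$. Fatou's lemma gives (5.1) for continuous compactly supported functions, and duality extends it to Borel functions.

A sequence of elliptic processes $Y^n$ on $[t_n,T]$ is called *tame* if $|Y^n_{t_n}|+V_{[t_n,T]}(A^n)$ is tight. In that case $\sup_s|Y^n_s|$ is tight too.

**Lemma 5.1.** *(i) Let $(Y^n)$ be tame. If $(F_n)$ is bounded in $L^{d+1}_{\rm loc}([0,T]\times\mathbb R^d)$, or is time-independent and bounded in $L^d_{\rm loc}$, then $\int|F_n(s,Y_s^n)|ds$ is tight. It tends to zero in probability if $F_n\to0$ in that space.*

*(ii) Let $(Y^n)$ and $(\tilde Y^n)$ be tame, with $\int|Y^n_s-\tilde Y^n_s|ds\to0$ in probability. Then $\int|F(s,Y_s^n)-F(s,\tilde Y_s^n)|ds\to0$ in probability for every $F\in L^{d+1}_{\rm loc}$.*

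*(iii) Let $Y^n$ be elliptic with $A^n=\int b_n(s,Y^n_s)\,ds+\hat A^n$, where $(b_n)$ is bounded in $L^\infty+L^{d+1}$ and the integrals converge absolutely. If $|Y^n_{t_n}|+V_{[t_n,T]}(\hat A^n)$ is tight, then $(Y^n)$ is tame.*

*Proof.* For (i), stop when $|Y^n|$ or the variation of $A^n$ exceeds a large constant, and use (5.1). Part (ii) is clear for continuous $F$, and (i) allows us to approximate.

For (iii), let $\rho\le T$ be the first time at which the variation of $\hat A^n$ exceeds $K$ or $\int|b_n(s,Y^n_s)|ds$ reaches $k$. Then $m=\mathbb E\int_{t_n}^\rho|b_n(s,Y_s^n)|ds$ is finite, and (5.1) gives $m\le C+C(1+K+m)^{d/(d+1)}$. Hence $m$ is bounded independently of $n$ and $k$. Let $k\to\infty$, and then take $K$ large. ∎

### 5.2. The stability estimate

Replacing $\Theta(p)$ by $\int_p^{p+1}\Theta$ preserves (Y), so we may assume that $\Theta$ is continuous. Put $q=4(d+2)$. The next lemma is proved in the appendix.

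**Lemma 5.2.** *Let $b\in\mathcal Y_\Theta$. There are $h,C_0>0$ such that, on each interval $I\subset[0,T]$ of length at most $h$, the system*
$$\partial_su+\tfrac12a:D^2u+(\nabla u)b+b=0$$
*has a solution $u\in W^{1,2}_q(I\times\mathbb R^d;\mathbb R^d)$ with $|\nabla u|\le\frac12$ and, for all $R>0$,*
$$|\nabla u(s,x)-\nabla u(s,\tilde x)|\le R\,\Xi(-\log R)\quad\text{whenever }|x-\tilde x|\le2R.\tag{5.2}$$
*Here $\Xi(y)=C_0(q+y^+)\Theta(q+y^+)$.*

An *approximate solution* for the controls $(\alpha,\xi)$, with errors $(\mathsf e,\mathsf E)$, is an elliptic process such that
$$dX=[b(s,X)+\beta(s,X,\alpha)+\mathsf e]\,ds+[\sigma(s,X)+\mathsf E]\,dW+d\xi .$$

**Proposition 5.3.** *Let $(X^n)$ and $(\tilde X^n)$ be tame sequences of approximate solutions on $[t_n,T]$ for the same controls $(\alpha^n,\xi^n)$, with $V_T(\xi^n)$ tight. If*
$$|X^n_{t_n}-\tilde X^n_{t_n}|+\int\big(|\mathsf e^n|+|\tilde{\mathsf e}^n|+|\mathsf E^n|^2+|\tilde{\mathsf E}^n|^2\big)ds\to0\quad\text{in probability},$$
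*then $\sup_s|X^n_s-\tilde X^n_s|\to0$ in probability.*

*Proof.* *Step 1 (reductions).* By tameness we may stop the calculation when either process leaves a large ball. Cutting off the bounded part of $b$ outside that ball, we may assume $b\in\mathcal Y_\Theta$. Divide $[0,T]$ into finitely many intervals of length at most $h$, to be treated one after another. Fix one of them, $I$, and take $u$ from Lemma 5.2. We work on $I\cap[t_n,T]$, call its left endpoint $s_0$, and drop the index $n$.

*Step 2 (change of variables).* Let $\Psi(s,x)=x+u(s,x)$ and $\Sigma=\sigma(s,X)+\mathsf E$. Itô's formula gives
$$\begin{aligned}d\Psi(s,X)={}&\nabla\Psi\,(\beta+\mathsf e)\,ds+\tfrac12(\Sigma\Sigma^\top-a):D^2u\,ds+\nabla\Psi\,\Sigma\,dW\\&+\Big(\int_0^1\nabla\Psi(s,X_{s-}+\lambda\Delta\xi_s)\,d\lambda\Big)d\xi .\end{aligned}$$
To justify the formula, approximate $u$ by smooth functions in $W^{1,2}_q$. Since $q>d+2$, the functions and their gradients converge uniformly. The terms containing $\partial_su$ and $D^2u$ converge by Lemma 5.1(i).

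Put $D=\Psi(s,X)-\Psi(s,\tilde X)$, so that $\frac12|X-\tilde X|\le|D|\le\frac32|X-\tilde X|$. Subtracting the two formulas,
$$dD=(H^0+\bar{\mathsf e})\,ds+(H^1+\bar{\mathsf E})\,dW+P\,d\xi .$$
Here $H^0$ and $H^1$ are the differences of $\nabla\Psi\,\beta$ and $\nabla\Psi\,\sigma$ between $X$ and $\tilde X$, the terms $\bar{\mathsf e}$ and $\bar{\mathsf E}$ collect the errors, and
$$P_s=\int_0^1\big[\nabla u(s,X_{s-}+\lambda\Delta\xi_s)-\nabla u(s,\tilde X_{s-}+\lambda\Delta\xi_s)\big]d\lambda .$$
By (2.1), $|H^0|+|H^1|\le CL|D|$, where $L_s=\hat G(s,X_s)+\hat G(s,\tilde X_s)$ and $\hat G=1+\mathcal MG+\mathcal M|D^2u|$. We have $(\mathcal MG)^2\in L^d(\mathbb R^d)$ and $(\mathcal M|D^2u|)^2\in L^{q/2}$. By Lemma 5.1(i), $\int L^2ds$ is therefore tight.

Moreover, $\int(|\bar{\mathsf e}|+|\bar{\mathsf E}|^2)\,ds\to0$ in probability. For the terms containing $D^2u$ this follows from $|\Sigma\Sigma^\top-a|\le C|\mathsf E|$, the Cauchy–Schwarz inequality and Lemma 5.1(i). Choose $\delta=\delta_n\downarrow0$ so slowly that $\int(\delta^{-1}|\bar{\mathsf e}|+\delta^{-2}|\bar{\mathsf E}|^2)\,ds\to0$ in probability as well.

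*Step 3 (Osgood's argument with fuel as the clock).* Let $R=(\delta^2+|D|^2)^{1/2}$ and $y=-\log R$. Itô's formula gives $y=y_{s_0}-\mathcal N-A$, where
$$A_s=\int_{s_0}^sR^{-2}\langle D,P\,d\xi^c\rangle+\sum_{s_0<r\le s}\log\frac{R_r}{R_{r-}}$$
and $\mathcal N$ is a continuous semimartingale starting at zero. The quadratic variation of $\mathcal N$ and the variation of its drift are both at most
$$C\int\big(L^2+\delta^{-1}|\bar{\mathsf e}|+\delta^{-2}|\bar{\mathsf E}|^2\big)ds .$$
Hence $\mathcal N^*=\sup|\mathcal N|$ is tight.

By (5.2), $|P_s|\le R_{s-}\Xi(y_{s-})$. Since $\log(R_s/R_{s-})\le|\Delta D_s|/R_{s-}$, it follows that
$$dA_s\le\Xi(y_{s-})\,dV_s(\xi).\tag{5.3}$$
The process $X-\tilde X$ has no jumps, so $|D|$ changes by a factor of at most $3$ at a jump. Thus $|\Delta A|\le2$.

Define $\Phi(y)=\int_0^ydr/\Xi(r+2)$. This function is $C^1$ and increasing, and $\Phi(\infty)=\infty$ by (Y). The path $\hat y=y_{s_0}+\mathcal N^*-A$ has finite variation and satisfies $y\le\hat y\le y+2\mathcal N^*$. Between $\hat y_{s-}$ and $\hat y_s$ we have $\Phi'\le1/\Xi(y_{s-})$, because $|\Delta A|\le2$. The chain rule and (5.3) then give $d\Phi(\hat y)\ge-dV(\xi)$. Therefore
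$$\Phi(y_s+2\mathcal N^*)\ge\Phi(y_{s_0})-V_{[s_0,s]}(\xi).\tag{5.4}$$
Now $y_{s_0}\to\infty$ in probability, while $\mathcal N^*$ and $V_T(\xi)$ are tight. So $\inf_sy_s\to\infty$ in probability, which is the claim on $I$. ∎

The calculation can be stopped at any stopping time. Applied to constant sequences, it shows that *two solutions with the same initial data, whose controls agree up to a stopping time, agree up to that time.*

### 5.3. Proofs of the positive results

*Proof of Theorem 4.1.* (a) Uniqueness has just been shown. Write $b=b^0+b^1$ with $b^0$ bounded and $b^1\in\mathcal Y_\Theta$. Let $b_n$ and $\sigma_n$ be the mollifications in $x$, at scale $1/n$, of $b^0+b^1\mathbf 1_{\{|b^1|\le n\}}$ and of $\sigma$. Then $\sigma_n\to\sigma$ uniformly, and $(b_n)$ is bounded in $L^\infty+L^{d+1}$ and converges to $b$ in $L^{d+1}_{\rm loc}$.

With these coefficients, (3.1) is an equation for $X-\xi$ with bounded Lipschitz random coefficients, so it has a solution $X^n$. For large $n$, the sequence $(X^n)$ is tame by Lemma 5.1(iii). Each $X^n$ is an approximate solution with errors $(b_n-b)(s,X^n)$ and $(\sigma_n-\sigma)(s,X^n)$, and these vanish in the required sense by Lemma 5.1(i). Proposition 5.3, applied to any two subsequences, shows that $X^n$ converges uniformly in probability to an adapted process $X$.

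The integrals of $\beta$ and $\sigma_n$ converge to the corresponding integrals for $X$. Hence $\int b_n(s,X^n_s)\,ds$ also converges, and its limit has finite variation because the variations are tight. So $X$ is elliptic. Parts (i) and (ii) of Lemma 5.1 now identify the limit as $\int b(s,X_s)\,ds$.

(b) Both sequences are tame by Lemma 5.1(iii). Applying Lemma 5.1(i) to $b\mathbf 1_{[t_n,r_n]}$, we see that
$$\sup_{s\le r_n}|X^n_s-\xi_s^n-x_n|\to0\ \text{ in probability whenever }r_n-t_n\to0.\tag{5.5}$$
The same holds for $\tilde X^n$. This proves the claim up to time $r_n=t_n\vee\tilde t_n$.

On $[r_n,T]$, the processes $Y^n=\tilde X^n-\tilde\xi^n+\xi^n$ form a tame sequence of approximate solutions for $(\alpha^n,\xi^n)$, with errors
$$b(s,\tilde X^n)-b(s,Y^n)+\beta(s,\tilde X^n,\tilde\alpha^n)-\beta(s,Y^n,\alpha^n)\quad\text{and}\quad\sigma(s,\tilde X^n)-\sigma(s,Y^n).$$
These vanish by Lemma 5.1(ii) and Assumption 3.1. Apply Proposition 5.3 to $X^n$ and $Y^n$. ∎

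*Proof of the lower bound in Theorem 4.4.* By tameness it is enough to consider sequences with $\delta_n=|x_n-\tilde x_n|\to0$. Run the proof of Proposition 5.3 with this $\delta_n$, with $\Theta\equiv1$ and with no errors. No cut-off of $b$ is needed.

For $y\ge0$ we have $\Phi(y)=C_0^{-1}\log\frac{y+q+2}{q+2}$. So, with probability tending to one, (5.4) gives
$$y_s+2\mathcal N^*+q+2\ge e^{-C_0V_{[s_0,s]}(\xi)}\,y_{s_0}$$
on each interval. In passing from one interval to the next, $y$ changes by at most $\log3$. Thus $\inf_sy_s$ is at least $e^{-C_0z}\log(1/\delta_n)$ minus a tight random variable. This proves $\gamma(z)\ge e^{-C_0z}$. ∎

## 6. Sharpness of the assumptions

We work on a Brownian basis with $d'=d$. In each example we first prescribe the state on a sequence of time intervals accumulating at zero, and then read off the control.

The following *truncation* will be used repeatedly. Let $\eta$ be adapted, càdlàg and of finite variation, with $\eta_0=0$, and let $\rho>0$ be a stopping time. Given $z>0$, decrease $\rho$ to the first time at which the variation of $\eta$ exceeds $z$, if that comes earlier. Then $\rho$ is still positive, and $\xi_s=\eta_{(s\wedge\rho)-}$ is a singular control with $V_T(\xi)\le z$.

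A solution driven by $\eta$ on $[0,\rho)$ yields a solution driven by $\xi$ on $[0,T]$: take left limits, and continue with the uncontrolled equation after $\rho$. By [15, 22], the uncontrolled equation is strongly well posed if $\sigma$ is bounded, uniformly continuous and uniformly elliptic, and $b,\nabla\sigma\in L^r([0,T];L^p(\mathbb R^d))$ for some finite $p,r\ge2$ with $d/p+2/r<1$. All our examples satisfy these conditions.

### 6.1. An amplifier

Holding the state in a region where the drift is linear and of size $M$ multiplies small differences by a constant factor for every $1/M$ units of fuel. The next lemma obtains a factor that is a power of the length scale. It is built on a periodic version of the classical function $(y_1^2-y_2^2)\log|y|$, which has bounded Laplacian and unbounded Hessian.

**Lemma 6.1.** *Let $N$ be a large integer, $1\le M\le N$, $\varepsilon=2^{-N}$ and $\delta=\varepsilon^{12}$. There are a smooth periodic function $B:\mathbb R^2\to\mathbb R$ with $|B|\le CM$, and an adapted process $\nu\ge0$ with $\int_0^\varepsilon\nu\,ds\le26/M$, having the following property. Put $Z_s=W_s+e_1\int_0^s\nu\,dr$. Let $\zeta_s=Z^2_s$ if $d\ge2$, and $\zeta_s=s$ if $d=1$. Then, with probability at least $1-C\varepsilon^{1/2}$, every solution of*
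$$\dot\theta_s=B(Z^1_s+\theta_s,\zeta_s)-B(Z^1_s,\zeta_s)\tag{6.1}$$
*with $|\theta_0|\ge\delta^4$ satisfies $|\theta_\varepsilon|\ge\delta$. The constant $C$ does not depend on $N$ or $M$.*

The flow of (6.1) is increasing and fixes zero, so it preserves signs.

*Proof.* *Step 1 (the drift).* For $y\in\mathbb R^2$ define an operator, a polynomial and a dilation by
$$\begin{aligned}&\mathcal L=\tfrac12(\partial_1^2+\partial_2^2),&&Q=\tfrac12(y_1^2-y_2^2),&&\lambda\circ y=(\lambda y_1,\lambda y_2)&&\text{if }d\ge2,\\&\mathcal L=\tfrac12\partial_1^2+\partial_2,&&Q=\tfrac12(y_1^2-y_2),&&\lambda\circ y=(\lambda y_1,\lambda^2y_2)&&\text{if }d=1.\end{aligned}$$
In both cases $\mathcal LQ=0$. Write $\nabla'=(\partial_1,\partial_2,0,\dots,0)$ if $d\ge2$ and $\nabla'=\partial_1$ if $d=1$.

Fix a smooth $\chi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^2$ and equal to one on $[-\frac14,\frac14]^2$. Let $U$ and $\varphi$ be the $\mathbb Z^2$-periodic extensions from $[-\frac12,\frac12]^2$ of
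$$U(y)=\sum_{k=0}^{N-1}4^{-k}(Q\chi)(2^k\circ y),\qquad\varphi(y)=\chi(2^N\circ y).$$
Applying $\mathcal L$ to the $k$-th term gives $(\mathcal L(Q\chi))(2^k\circ y)$. This vanishes unless $2^k\circ y\in(-\frac12,\frac12)^2\setminus[-\frac14,\frac14]^2$, and these sets are disjoint for different $k$. Also $U=NQ$ near the support of $\varphi$ in the unit square. Hence
$$|\mathcal LU|+|\partial_1U|\le C,\quad|\nabla'\partial_1U|\le CN,\quad|\partial_1^2\mathcal LU|\le C\varepsilon^{-2},\quad\partial_1^2U=N\text{ on }\operatorname{supp}\varphi.\tag{6.2}$$
Put $\ell=\varepsilon^5$ and $B(y)=-M(\mathcal LU)(\ell^{-1}\circ y)$. Then $|B|\le CM$ and $|\partial_1^2B|\le CM/\delta$.

*Step 2 (the control).* Let $Y_s=\ell^{-1}\circ(Z^1_s,\zeta_s)$. Take $\nu_s=\varepsilon^{-5}\varphi(Y_s)$ until $\int\nu$ reaches $26/M$, and $\nu=0$ afterwards. This defines $Z$ through an SDE with smooth bounded drift. For smooth $F$,
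$$\ell^2\,dF(Y)=(\mathcal LF+\ell\nu\,\partial_1F)(Y)\,ds+\ell\,\nabla'F(Y)\cdot dW.\tag{6.3}$$

We claim that the whole budget is spent with high probability. The mean $\bar\varphi$ of $\varphi$ is at least $\varepsilon^3/4$. The Fourier coefficients of $\varphi$ satisfy $\sum_k|\hat\varphi(k)|\le C$, this being a Riemann sum for $\int|\hat\chi|$. The symbol of $\mathcal L$ has modulus at least $|k|$ on $\mathbb Z^2$. So $\mathcal L\psi=\varphi-\bar\varphi$ has a smooth periodic solution with $|\psi|+|\nabla\psi|\le C$. Taking $F=\psi$ in (6.3) and using $\int\nu\le26$, we get
$$\Big\|\int_0^\varepsilon\varphi(Y_s)\,ds-\varepsilon\bar\varphi\Big\|_{L^2(\mathbb P)}\le C\ell=C\varepsilon^5 .$$
Outside an event of probability $C\varepsilon^2$, it follows that $\varepsilon^{-5}\int_0^\varepsilon\varphi(Y_s)\,ds\ge1/(8\varepsilon)>26$. This forces $\int_0^\varepsilon\nu\,ds=26/M$.

*Step 3 (growth of differences).* Let $\Lambda_s=\int_s^\varepsilon\partial_1B(Z^1_r,\zeta_r)\,dr$. Taking $F=M\ell^{-1}\partial_1U$ in (6.3) and using the last identity in (6.2), we find
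$$\Lambda_s=MN\int_s^\varepsilon\nu\,dr+M\int_s^\varepsilon\nabla'\partial_1U(Y)\cdot dW-M\ell\big[\partial_1U(Y)\big]_s^\varepsilon .$$
By (6.2) and Doob's inequality, the last two terms have total modulus at most one for all $s$, outside an event of probability $CN^4\varepsilon\le C\varepsilon^{1/2}$. Off the two exceptional events, $\Lambda_s\ge-1$ for all $s$ and $\Lambda_0\ge26N-1$.

Now solve (6.1) backwards from $\theta_\varepsilon=\pm\delta$. As long as $|\theta|\le e^2\delta$, the derivative of $\log|\theta|$ differs from $\partial_1B(Z^1,\zeta)$ by at most $CM$. Since $CM\varepsilon\le\frac12$ for large $N$, we obtain
$$|\theta_s|\le\delta\,e^{-\Lambda_s+1/2}<e^2\delta .$$
The bound therefore persists down to $s=0$, where it gives $|\theta_0|\le\delta e^{-26N+3/2}\le\delta\,2^{-36N}=\delta^4$. Monotonicity of the flow completes the proof. ∎

### 6.2. Proof of Theorem 4.2

*The drift.* Set
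$$N_n=2^n,\quad\varepsilon_n=2^{-N_n},\quad\delta_n=\varepsilon_n^{12},\quad w_n=\varepsilon_n^{1/4},\quad M_n=\min_{0\le k\le n}2^{n-k}\frac{\Theta(2^k)}{\Theta(1)} .$$
Then $\varepsilon_{n+1}=\varepsilon_n^2$, $\delta_{n+1}=\delta_n^2$ and $1\le M_n\le N_n$. Since (Y) fails,
$$\sum_n\frac1{M_n}\le2\Theta(1)\sum_k\frac1{\Theta(2^k)}<\infty.\tag{6.4}$$
We use only indices $n\ge n_0$, with $n_0$ large. Let $B_n$ be the function of Lemma 6.1 for $(N_n,M_n)$.

*Stage $n$* is an interval $[t_{n+1},t_n)$, where $t_n\downarrow0$ and $t_{n_0}\le T$. If $d\ge2$, it consists of a *waiting* part of length $\varepsilon_n$, a *turning* part of length $\pi\varepsilon_n/M_n$, and an *amplifying* part $[s_n,t_n)$ of length $\varepsilon_n$, in this order. If $d=1$, it consists of the amplifying part alone. In both cases $t_n\le C\varepsilon_n$.

For $d=1$, let $b(s,x)=\mathbf 1_{\{|x|\le1\}}B_n(x,s-s_n)$ during stage $n$, and $b=0$ at other times. For $d\ge2$, put $p_n^-=5w_ne_2$, $p_n^+=7w_ne_2$ and $x^\perp=(-x_2,x_1,0,\dots,0)$. Define
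$$b(x)=\begin{cases}B_n(x_1,x_2-3w_n)\,e_1,&|x_2-3w_n|\le w_n,\ |x|\le1,\\[2pt](M_n/\varepsilon_n)(x-p_n^-)^\perp,&|x-p_n^-|\le2\varepsilon_n,\\[2pt]0,&\text{outside all these sets.}\end{cases}$$
The sets are disjoint, and $b=0$ on each slab $|x_2-7w_n|\le w_n$.

The part of $b$ with index $n$ is bounded by $CM_n$ and is supported on a set of measure at most $C2^{-N_n/4}$. Choosing $k$ with $2^k\le p<2^{k+1}$ shows that $M_n\le\Theta(p)(1+2N_n/p)$ for all $n$ and $p$. Hence $M_n2^{-N_n/(8p)}\le C\Theta(p)$, and
$$\|b\|_p^p\le(C\Theta(p))^p\sum_n2^{-N_n/8}.$$
Thus $b\in\mathcal Y_\Theta$.

*The reference process.* Let $\varsigma_n\in\{-1,+1\}$ be determined by the increments of $W$ in the waiting part of stage $n$. Define $X$ on that stage as follows.

- In the waiting part, $X$ restarts at $p_n^+$ and moves with $W$.
- In the turning part, $X$ restarts at $p_n^{\varsigma_n}$, moves with $W$, and is put back at $p_n^{\varsigma_n}$ whenever it reaches distance $\varepsilon_n$ from that point.
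- In the amplifying part, $X=3w_ne_2+Z$ (or $X=Z$ if $d=1$). Here $Z$ is the process of Lemma 6.1, built from the increments of $W$ after $s_n$.

Let $\Omega_n$ be the event that the conclusion of Lemma 6.1 holds in stage $n$ and that
$$|W_s-W_{t_{n+1}}|\le w_n/8\quad\text{throughout stage }n.\tag{6.5}$$
Then $\mathbb P(\Omega_n^c)\le C\varepsilon_n^{1/2}$, so almost surely $\Omega_n$ occurs for all large $n$. While (6.5) holds, we have $|X|\le26/M_n+8w_n\le\frac14$. In particular $X_s\to0$ as $s\downarrow0$, and we set $X_0=0$.

By Itô's formula for $|X-p_n^{\varsigma_n}|^2$, the expected number of returns in the turning part is at most $\pi d/(M_n\varepsilon_n)$. Each is a jump of size $\varepsilon_n$. The restarts contribute expected variation at most $C(w_n+1/M_{n+1})$, and $\nu$ contributes at most $26/M_n$. By (6.4), $X-W$ has finite variation on $[0,t_{n_0})$. By Lemma 5.1(i), so does
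$$\eta=X-W-\int_0^\cdot b(s,X_s)\,ds .$$
By construction, $X$ solves the equation driven by $\eta$.

*Proof of (a).* Take $\varsigma_n=+1$ for all $n$. Let $F(s,\theta)$ be the right-hand side of (6.1) during each amplifying part, and zero at other times. Then $|F(s,\theta)|\le m(s)$, where $m=CM_n\ge1$ on stage $n$. For large $n_0$ we have $\int_0^{t_{n_0}}m\le\frac12$.

Let $\theta^{(k)}$ solve $\dot\theta=F(s,\theta)$ from time $t_k$, with initial value $\int_0^{t_k}m\ge\delta_k$. These solutions are positive and bounded by $\int_0^sm$. By comparison they decrease with $k$. Their limit $\theta$ is an adapted solution with $\theta_0=0$.

Suppose that $\Omega_j$ occurs for all $j\ge n$. Since $\delta_{j+1}\ge\delta_j^4$, induction over the stages gives $\theta^{(k)}_{t_n}\ge\delta_n$ for every $k\ge n$. Hence, almost surely, $\theta_{t_n}\ge\delta_n$ for all large $n$.

Let $\rho$ be the first time at which the inequality in (6.5) fails in some stage, capped at $t_{n_0}$. Then $\rho>0$ a.s., and before $\rho$ we have $b(s,X+\theta e_1)-b(s,X)=F(s,\theta)e_1$. So $X$ and $X+\theta e_1$ both solve the equation driven by $\eta$, and they differ at arbitrarily small times. Truncation proves (a).

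*Proof of (b).* From the increments of $W$ in the waiting part of stage $n$, generate a fair sign $\varsigma_n$ and an independent variable $k_n$, uniform on $[0,\delta_{n+1}/2]$. The pair is independent of $\mathcal F_{t_{n+1}}$. Let $\xi$ be the truncation of
$$\eta+\sum_nk_ne_1\mathbf 1_{[s_n,T]},$$
starting from $\rho=t_{n_0}$.

Suppose that (3.1) has a solution for this control. Let $\tilde X$ be its right-continuous version and put $\theta=\tilde X-X$. For small $s$,
$$\theta_s=\int_0^s\big(b(\tilde X_r)-b(X_r)\big)dr+\sum_{s_n\le s}k_ne_1 .$$
Both processes are elliptic, so $|b|^4$ is integrable along them by Lemma 5.1(i). Hölder's inequality gives $\sup_{s\le t_n}|\theta_s|\le C(\omega)\varepsilon_n^{3/4}$. Thus, almost surely, for all large $n$ the event $\Omega_n$ occurs, $|\theta|\le w_n/4$ throughout stage $n$, and $|\theta_{t_{n+1}}|<\varepsilon_n$.

Consider such a stage. In the waiting part both processes see zero drift, so $\theta$ is constant. The same is true in the turning part if $\varsigma_n=+1$. If $\varsigma_n=-1$, then $\dot\theta=(M_n/\varepsilon_n)\theta^\perp$ as long as $|\theta|<\varepsilon_n$. This equation preserves $|\theta|$, so it holds throughout the turning part and rotates $(\theta^1,\theta^2)$ by exactly $\pi$. In the amplifying part only $\theta^1$ changes.

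It follows that $\theta^2_{t_n}=\varsigma_n\theta^2_{t_{n+1}}$ for all large $n$. Since $\theta^2_{t_n}\to0$, these numbers vanish. Hence, in the amplifying part, $\theta^1$ solves (6.1) from the initial value $\varsigma_n\theta^1_{t_{n+1}}+k_n$. By independence,
$$\mathbb P\big(|\varsigma_n\theta^1_{t_{n+1}}+k_n|<\delta_n^4\big)\le4\delta_n^2 .$$
The Borel–Cantelli lemma and Lemma 6.1 now give $|\theta^1_{t_n}|\ge\delta_n$ for all large $n$. Consequently, for all large $n$, adding $k_n$ does not change the sign. Writing $S_n=\operatorname{sign}\theta^1_{t_n}$, with $\operatorname{sign}0=1$, we have shown that a.s.
$$S_n=\varsigma_nS_{n+1}\quad\text{for all large }n.$$

Choose $n$ such that this relation holds at all indices from $n$ on with probability at least $\frac34$. For $j>n$, let $\mathcal H_j$ be generated by the increments of $W$ after $t_j$. The signs $\varsigma_n,\dots,\varsigma_{j-1}$ are $\mathcal H_j$-measurable, while $\varsigma_jS_{j+1}$ is centred and independent of $\mathcal H_j$. So $\varsigma_n\cdots\varsigma_jS_{j+1}$ has zero conditional mean given $\mathcal H_j$, and it equals $S_n$ with probability at least $\frac34$. Therefore
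$$\mathbb E\big|\mathbb E[S_n\mid\mathcal H_j]\big|\le\tfrac12 .$$
The $\sigma$-algebras $\mathcal H_j$ increase and together generate $W$, and $S_n$ is a function of $W$. Martingale convergence yields $1=\mathbb E|S_n|\le\frac12$, a contradiction. ∎

### 6.3. Proof of the upper bound in Theorem 4.4

Take the drift of Section 6.2 with $M_n\equiv200$. It is bounded and has compact support. Fix an integer $m\ge1$, and let $n$ be large.

Run only the amplifying parts with indices $n+m-1,\dots,n$. If $d\ge2$, run them consecutively from time zero, starting from $x=3w_{n+m-1}e_2$. Put $\tilde x=x+\delta_{n+m}e_1$. With probability tending to one as $n\to\infty$, Lemma 6.1 applies in each part. The solution from $\tilde x$ then ends at distance at least $\delta_n=|x-\tilde x|^{2^{-m}}$ from the solution from $x$. With probability tending to one, each part uses fuel at most $52/200+o(1)$.

If $d=1$, the parts must be run at their own times, so the two solutions have to wait until $t_{n+m}$ in a region without drift. For this purpose use the cut-off $\mathbf 1_{[-1/10,\,1]}(x)$ in place of $\mathbf 1_{\{|x|\le1\}}$. Since $\nu\ge0$, this does not affect the amplifying parts, with probability tending to one. Start from $x=-1/5$ and $\tilde x=x+\delta_{n+m}$, and apply no control before $t_{n+m}$. With probability tending to one the difference is unchanged until then, and the first restart costs $1/5+o(1)$.

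In both cases the total fuel is less than $m$ with probability tending to one. Truncation and uniqueness give $\gamma(m)\le2^{-m}$. Since $\gamma$ is non-increasing and at most one, $\gamma(z)\le2^{1-z}$. ∎

### 6.4. Proof of Theorem 4.3

Put $r_n=2^{-n}$, $\lambda_n=n^3r_n^{-1/2}$ and $p_n=10r_ne_1$. Let $\mathsf f_n=e_1$ for odd $n$ and $\mathsf f_n=e_2$ for even $n$. Fix a smooth $\chi$ with values in $[0,1]$, equal to one for $|x|\le2$ and to zero for $|x|\ge3$. Define
$$\sigma(x)=I+\sum_{n\ge n_0}\lambda_n\,\chi\Big(\frac{x-p_n}{r_n}\Big)\langle x-p_n,\mathsf f_{n+1}\rangle\,\mathsf f_ne_1^\top .$$
The terms have disjoint supports, all contained in $\{x_1>0\}$, and their sizes are at most $3\lambda_nr_n\to0$. So $\sigma$ is continuous, and $|\sigma-I|\le\frac12$ for large $n_0$. Moreover $\int|\nabla\sigma|^p\le C\sum_n\lambda_n^pr_n^d<\infty$ for every $p<2d$.

Let stage $n$ be an interval $[t_{n+1},t_n)$ of length $r_n/n^2$, with $t_n\downarrow0$. Put $\zeta_s=\lambda_n(W^1_s-W^1_{t_{n+1}})$, and let $\tau_n$ be the exit time of $\zeta$ from $(-n^2,15/4)$. Call the stage *successful* if $\tau_n<t_n$ and $\zeta_{\tau_n}=15/4$. The quadratic variation of $\zeta$ over the stage is $n^4$. By the gambler's ruin formulas and Markov's inequality, the probability of failure is at most $8/n^2$. So almost surely only finitely many stages fail.

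At the start of stage $n$, put $X$ at $p_n$. Let it follow $dX=\sigma(X)\,dW$, and put it back at $p_n$ whenever it reaches distance $r_n$. From time $\tau_n$ to the end of the stage, do the same with $-p_n$ in place of $p_n$. As in Section 6.2, the jumps in stage $n$ have expected total size at most $C(n^{-2}+r_n)$. Thus $X_{0+}=0$, and $\eta=X-\int_0^\cdot\sigma(X)\,dW$ has finite variation.

Let $\mathsf v_n=4^{-n}\mathsf f_n+4^{-n-1}\mathsf f_{n+1}$. On stage $n$ define
$$\theta_s=\mathsf v_{n+1}+4^{-n-1}\zeta_{s\wedge\tau_n}\,\mathsf f_n .$$
Then $\langle\theta,\mathsf f_{n+1}\rangle=4^{-n-1}$, and $|\theta|\le r_n$ for large $n_0$. Before $\tau_n$, both $X$ and $X+\theta$ lie in the ball on which $\sigma$ is affine. After $\tau_n$, both lie where $\sigma=I$. Hence
$$d\theta=[\sigma(X+\theta)-\sigma(X)]\,dW$$
throughout the stage.

A successful stage ends with $\theta=\mathsf v_n$, which is the initial value for the next one. Let $\rho$ be the end of the earliest unsuccessful stage, or $t_{n_0}$ if there is none. Then $\rho>0$ a.s. On $(0,\rho)$ the process $\theta$ is continuous and non-zero, and $\theta_{0+}=0$. So $X$ and $X+\theta$ are distinct solutions driven by $\eta$ on $[0,\rho)$. Truncation completes the proof. ∎

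## 7. Dynamic programming principle

*Proof of Theorem 4.5.* Until the last step we take $z<\infty$.

*Step 1 (independence of the basis).* Call a triple *discrete* if decisions are taken only on a finite time grid, and each decision is chosen from a finite set. A decision specifies whether to stop, the jump of $\xi$, and the value of $\alpha$ until the next grid point.

Any admissible triple can be approximated by discrete ones. Approximate $\alpha$ in measure by adapted step processes with finitely many values. Let $\xi^n=\xi_{s_k}$ on each grid interval $(s_k,s_{k+1}]$, and round the increments towards zero on a lattice so fine that the total error vanishes. Let $\tau^n$ be the first grid point not smaller than $\tau$. The fuel bound is preserved, $\mathcal C_{\tau^n}(\xi^n)\le\mathcal C_\tau(\xi)$, and $\xi^n_{\tau^n}\to\xi_\tau$ by left-continuity. Theorem 4.1(b) gives
$$\liminf_nJ_{t,x}(\tau^n,\alpha^n,\xi^n)\ge J_{t,x}(\tau,\alpha,\xi).$$

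Now fix the grid and the finite sets. By Theorem 4.1(a), the reward of each deterministic sequence of decisions is a functional of the increments of $W$ after $t$, and it is the same functional on every basis. By local uniqueness, a discrete triple earns this reward on the event that it selects that sequence. The conditional expectation of such a functional given $\mathcal F_s$ is obtained by integrating out the later increments, whatever the basis. Backward induction over the finite decision tree therefore gives the same optimal value on all bases. It also shows that controls depending only on the increments after $t$ suffice.

*Step 2 (continuity).* Let $(t_n,x_n,z_n)$ and $(\tilde t_n,\tilde x_n,\tilde z_n)$ converge to the same point $(t,x,z)$, with $t<T$. Take any triple in $\mathrm{Adm}_{t_n,z_n}$. We may assume that $\xi$ is constant from $\tau$ on. Put $r_n=t_n\vee\tilde t_n$ and $\lambda_n=1\wedge(\tilde z_n/z_n)$, with $\lambda_n=1$ if $z_n=0$. For large $n$, the choices
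$$\tilde\tau=\tau\vee(r_n+1/n),\qquad\tilde\alpha=\alpha,\qquad\tilde\xi=\lambda_n\,\xi\,\mathbf 1_{(r_n,T]}$$
give a triple in $\mathrm{Adm}_{\tilde t_n,\tilde z_n}$ whose fuel cost is no larger.

We have $\tilde\xi_{\tilde\tau}=\lambda_n\xi_\tau$ and $(1-\lambda_n)z_n\to0$. By Theorem 4.1(b) and (5.5), $\tilde X_{\tilde\tau}-X_\tau$ and $\int|\tilde X_s-X_s|ds$ tend to zero in probability. Hence
$$\liminf_n\big[v(\tilde t_n,\tilde x_n,\tilde z_n)-v(t_n,x_n,z_n)\big]\ge0,$$
and continuity follows by symmetry. Theorem 4.1(b) also shows that $x\mapsto J_{t,x}$ is locally uniformly continuous, uniformly over $\mathrm{Adm}_{t,z}$.

*Step 3 (stopping times with finitely many values).* We may work on Wiener space, with versions of the processes that are predictable for the raw filtration [7, Lemmas 5.1 and 5.2]. Fix a value $r<T$ of $\rho$. For almost every path up to time $r$, freezing that path turns the controls after $r$ into controls with fuel $z-V_r(\xi)$. It turns $X$ into a solution of (3.1) from $(r,X_r)$ for those controls. This is the conditioning argument of [4] and [7, Proposition A.4 and Lemma A.5], which needs no regularity of the coefficients.

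By uniqueness, on $\{\rho=r\le\tau\}$ the conditional expected reward after $r$ is $J_{r,X_r}$ evaluated at the frozen triple. Since also $v(T,\cdot,z)=g(T,\cdot)$, we obtain
$$J_{t,x}(\tau,\alpha,\xi)\le\mathbb E[\mathcal R_\rho].\tag{7.1}$$

For the other inequality, fix $\epsilon>0$. For each $r<T$, partition $\mathbb R^d\times[0,z]$ into countably many Borel cells on which $v(r,\cdot,\cdot)$, and $J_{r,\cdot}$ for every triple in $\mathrm{Adm}_{r,z}$, oscillate by at most $\epsilon$. Arrange that the $k$-th cell contains a point $(x_k,z_k)$ at which the fuel coordinate is minimal. On the event that $\rho=r\le\tau$ and $(X_r,z-V_r(\xi))$ lies in that cell, switch to an $\epsilon$-optimal triple for $(r,x_k,z_k)$ that depends only on later increments. The result is admissible, and the conditioning argument shows that its value is at least $\mathbb E[\mathcal R_\rho]-3\epsilon$. Hence
$$\mathbb E[\mathcal R_\rho]\le v(t,x,z).\tag{7.2}$$

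*Step 4 (general stopping times).* Let $\rho_n$ be the first point of the $n$-th dyadic grid of $[t,T]$ strictly after $\rho$, with $\rho_n=T$ on $\{\rho=T\}$. The variables $\mathcal R_{\rho_n}$ are uniformly bounded, and they converge by Step 2.

We claim that the limit is at most $\mathcal R_\rho$. There is equality on $\{\tau<\rho\}\cup\{\rho=T\}$. On $\{\tau=\rho<T\}$ the claim follows from $g\le v$. On $\{\tau>\rho\}$ it follows from
$$v\big(\rho,X_{\rho+},z-V_{\rho+}\big)-(\mathcal C_{\rho+}-\mathcal C_\rho)\le v(\rho,X_\rho,z-V_\rho).$$
This inequality holds because before time $T$ one can jump immediately, delaying any immediate stopping slightly as in Step 2. So (7.1) passes to the limit.

For (7.2), keep $\xi$ constant from $\rho$ on and replace $\tau$ by $T$ on $\{\tau\ge\rho\}$. This does not change $\mathcal R_\rho$, and now $\mathcal R_{\rho_n}\to\mathcal R_\rho$. Thus both inequalities hold for $\rho$, which proves the DPP for finite fuel.

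*Step 5 (infinite fuel).* Freeze a control at the first time its variation exceeds $z$. This does not increase its cost, and it changes nothing on $\{V_T(\xi)<z\}$. Hence $v(t,x,z)\uparrow v(t,x,\infty)$ as $z\to\infty$. The same truncation and Fatou's lemma show that the right-hand side of the DPP increases to its value at $z=\infty$. ∎

## Appendix A. Zvonkin's transformation

*Proof of Lemma 5.2.* Let $s_1$ be the right endpoint of $I$. The matrix $a$ is bounded, uniformly elliptic, measurable in time and uniformly continuous in space. By [13, Theorem 2.1], for each $F\in L^q(I\times\mathbb R^d)$ the problem
$$\partial_su+\tfrac12a:D^2u+F=0,\qquad u(s_1,\cdot)=0,$$
has a unique solution $u=\mathcal SF$ in $W^{1,2}_q$. Its norm is at most $C\|F\|_q$, with $C$ independent of $I\subset[0,T]$.

Fix $(s,x)$, and let $\Gamma_t$ be the centred Gaussian density with covariance $\int_s^{s+t}a(s',x)\,ds'$. Freezing the coefficients at $x$ gives
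$$u(s,\cdot)=\int_0^{s_1-s}\Gamma_t*(F+F_x)(s+t,\cdot)\,dt,\tag{A.1}$$
where $F_x(s',w)=\frac12\big(a(s',w)-a(s',x)\big):D^2u(s',w)$. In particular,
$$|F_x(s',w)|\le C\big(1\wedge|w-x|^{1/2}\big)|D^2u(s',w)| .$$

Write $p'$ for the exponent conjugate to $p$. We have $\|\nabla\Gamma_t\|_{L^{q'}}\le Ct^{-1/2-d/(2q)}$, so Hölder's inequality gives $\|\nabla\mathcal SF\|_\infty\le Ch^{3/8}\|F\|_q$. Choose $h$ so that $Ch^{3/8}\|b\|_q\le\frac14$. Then $F\mapsto b+(\nabla\mathcal SF)b$ is a contraction on $L^q$. Its fixed point yields a solution $u=\mathcal SF$ of the system in the lemma, with $|\nabla u|\le\frac12$ and $|F|\le2|b|$.

It remains to prove (5.2). Let $|x-\tilde x|\le r\le1$, and put $K_t(w)=\nabla\Gamma_t(x-w)-\nabla\Gamma_t(\tilde x-w)$. The Gaussian bounds on $\nabla\Gamma_t$ and $D^2\Gamma_t$ give
$$\big\||x-\cdot|^{j}K_t\big\|_{L^{p'}(\mathbb R^d)}\le C(\sqrt t+r)^j\min\{t^{-1/2},rt^{-1}\}\,t^{-d/(2p)},\qquad j\in\{0,\tfrac12\},$$
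uniformly in $p\ge q$.

For $j=0$, split the time integral at $r^2$:
$$\|K\|_{p'}^{p'}\le C\int_0^{r^2}t^{-\frac{p+d}{2(p-1)}}dt+Cr^{p'}\int_{r^2}^\infty t^{-1-\frac{d+2}{2(p-1)}}dt\le Cp\,r^{p'(1-(d+2)/p)} .$$
Here we used $\frac{p+d}{2(p-1)}\le\frac58$. The factor $p$ comes from the second integral.

For $j=\frac12$ and $p=q$, the range $t\le r^2$ contributes at most $Cr^{5/4}$ to the $L^{q'}$ norm. The range $t\ge r^2$ contributes at most $Cr$, because $t^{-3/4-d/(2q)}\in L^{q'}(0,T)$.

Differentiating (A.1) and applying Hölder's inequality to $F$ and $F_x$ separately, we conclude that
$$|\nabla u(s,x)-\nabla u(s,\tilde x)|\le Cp\,r^{1-(d+2)/p}\|b\|_p+Cr\|D^2u\|_q\le Cp\,\Theta(p)\,r^{1-(d+2)/p}.$$
Take $p=q+\log(1/r)$, so that $r^{-(d+2)/p}\le e^{d+2}$. Together with the triangle inequality, this proves (5.2) for $R\le1$. For $R>1$ it follows from $|\nabla u|\le\frac12$. ∎
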